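# How Much Can Joint Training of the Coarse Quantizer Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale quantization trains the coarse centers of an inverted index together with the product code for their residuals, while still assigning each point to its nearest center. We determine how much squared error this can save on standard Gaussian data in high dimension $d$, when the coarse rate $\rho=(\ln m)/d$ of the $m$ centers is small. Let the product code have $l$ codewords per subspace of fixed dimension $b$, and let $D_l$ be its optimal error per coordinate. Optimal $k$-means centers save $(2+o(1))D_l\rho$ per coordinate. For fixed $l$, optimal joint training saves $(2+o(1))\rho$. Uniformly in $l$, it saves $\min\{\rho,D_l\rho^{b/(b+2)}\}$ up to powers of $\ln(1/\rho)$. As $l\to\infty$ we also obtain the exact logarithmic factor and constant. The limits on the saving hold even for arbitrary convex cells with their own rotations and codebooks and a real scale for every point. They are met by sparse centers that remove outliers, using a single product code and no scales.

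## 1 Introduction

Quantization-based similarity search commonly has two stages [2]. A *coarse quantizer* sends a point $x\in\mathbb R^d$ to the nearest of $m$ centers, written $c(x)$. The residual $x-c(x)$ is then rounded to a *product code*
$$T=\mathbf R^{\top}(S_1\times\cdots\times S_K),\qquad S_k\subset\mathbb R^b,\quad 1\le |S_k|\le l,\quad d=Kb,$$
where $\mathbf R$ is orthogonal.

The centers are usually found by $k$-means before the product code is trained. Multiscale quantization (MSQ), due to Wu et al. [1], adds a scale for each residual and learns the centers, rotation and codebooks against one loss. Their experiments show that joint training lowers the error. We ask how far any training method could lower it.

### 1.1 Motivation

A jointly trained center has two roles. It shortens the residuals, and it changes the shape of their distribution. The $k$-means objective rewards only the first role, and on Gaussian data its optimal centers leave nearly Gaussian residuals. A fixed-rate product code handles Gaussian tails poorly, so centers that cut off the tails can be worth much more.

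The nearest-center rule limits this effect, because it makes every cell convex. We show that a Gaussian restricted to a convex cell, recentered and viewed in one subspace, is a Gaussian with some mass deleted. The entropy spent on the cell bounds the deleted mass. The problem then becomes one of choosing which mass to delete.

### 1.2 Related Works

**Two-Stage Quantizers.** Joint design of successive stages goes back at least to Chan et al. [6]. Lee et al. [7] adapt the second stage to each cell, and Locally Optimized PQ [4] learns a rotation and codebooks per cell. Ge et al. [3] and Liberty et al. [5] analyze product codes for Gaussian data without a coarse stage. The only earlier lower bound we know that covers our regime is Shannon's, $e^{-2\rho}l^{-2/b}$ per coordinate [23]. It is already loose at $\rho=0$, so it does not show that the gain from the coarse stage tends to zero with $\rho$.

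**Mismatched Encoding.** A center is selected by Euclidean distance but judged by the error remaining after product quantization. This is an instance of Lapidoth's mismatched rate-distortion problem [8]. Lapidoth gives a multi-letter converse, and Kanabar and Scarlett [9] give achievable bounds for general alphabets. Le Treust and Tomala [10] announce a single-letter formula for finite alphabets. We use none of these results.

**Outlier Removal.** Treating large entries separately is an established technique [14]. TORQUE [13] applies it to blocks after a random rotation. For $b=1$ our centers form a permutation code [11]. Marco and Neuhoff [12] showed that scalar threshold quantizers attain the slope of the Gaussian distortion-rate function at rate zero, which is the single-stage precursor of our construction. Our contribution is to prove such centers asymptotically optimal in front of a product code.

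**Log-Concavity.** The converse relies on Hargé's comparison inequality [15]. Lemma 3 is a Gaussian counterpart of the standard bounds on the maximum of a log-concave density [16].

### 1.3 Contributions

For standard Gaussian data at small coarse rate, we find (a) the optimal gain, with its constant, for each fixed $l$; (b) its order up to logarithms, uniformly in $l$; and (c) its exact asymptotics as $l\to\infty$. We also prove a finite-dimensional lower bound on the error for any nonsingular Gaussian covariance. Finally, for $b\ge2$, small $\rho$ and large $l$, we show that dropping the nearest-center rule beats every quantizer with convex cells in our model.

## 2 Methodology

Let $X\sim N(0,I_d)$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^b$. For $g\ge0$ on $\mathbb R^b$, define
$$Q_l(g)=\inf_{1\le|S|\le l}\int \operatorname{dist}(x,S)^2g(x)\,dx,\qquad Q_l=Q_l(\gamma),\qquad D_l=Q_l/b .$$
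The best product code for $X$ has error $dD_l$. Throughout,
$$\alpha=\frac b{b+2},\qquad L=\ln\frac1\rho,\qquad P(t)=\int_{\|x\|>t}\gamma .$$
The subspace dimension $b$ is fixed. Positive constants $c,C$ depend only on $b$ and may change between occurrences.

### 2.1 Quantizer Classes

We compare the infimum of the mean squared error over three classes.

1. **Shared code, $E_{\rm sh}$.** There are at most $m$ centers and one product code $T$. The error is $\mathbb E\operatorname{dist}(X-c(X),T)^2$.
2. **Local codes, $E_{\rm loc}$.** The space is partitioned, up to null sets, into at most $m$ convex cells. Cell $j$ has its own offset $a_j$ and product code $T_j$, including the rotation. Its points are rounded to $a_j+T_j$.
3. **Local codes with scales, $E_{\rm ms}$.** As in class 2, but points are rounded to $\{a_j+ws:w\in\mathbb R,\ s\in T_j\}$.

Thus $E_{\rm ms}\le E_{\rm loc}\le E_{\rm sh}$. Class 1 is MSQ with every scale equal to one and residuals assigned to their nearest codewords. Every MSQ model has error at least $E_{\rm ms}$, however it chooses its codes and scales.

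With $m=\lfloor e^{\rho d}\rfloor$, define the gains per coordinate
$$G_{\rm sh}(\rho,l)=D_l-\limsup_{K\to\infty}\frac{E_{\rm sh}}d,\qquad G_{\rm ms}(\rho,l)=D_l-\liminf_{K\to\infty}\frac{E_{\rm ms}}d .$$
Then $0\le G_{\rm sh}\le G_{\rm ms}$. We bound $G_{\rm sh}$ from below and $G_{\rm ms}$ from above.

### 2.2 Sparse Centers

Fix a large $t$. Put $\eta=1/(t\ln t)$ and $\tau=(1-\eta^2/2)t$. Let $\mathcal N$ be an $\eta$-net of the unit sphere of $\mathbb R^b$ with $|\mathcal N|\le C\eta^{1-b}$, and set
$$\chi(x)=\max_{v\in\mathcal N}\langle x,v\rangle,\qquad \pi_t=\int_{\chi>\tau}\gamma .$$
Choose $n\le K$ active subspaces. The centers are all vectors with exactly $\lfloor \pi_t n\rfloor$ nonzero blocks, where each nonzero block is active and lies in $\tau\mathcal N$.

These centers have equal norms. The nearest one is therefore found by selecting the active blocks with the largest values of $\chi$ and using the maximizing direction in each. The centers need not be stored.

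## 3 Analysis

We first bound the gain, then compare $k$-means with optimal joint training, and finally examine the assignment rule. Proofs not given here are in the appendices.

### 3.1 Convex Cells

For Gaussian data and convex cells, two stages together save at most the sum of what they save separately.

**Theorem 1.** *Let $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. Let $\mathcal T$ be a family of nonempty subsets of $\mathbb R^d$ that is closed under translation, and put $e_*=\inf_{T\in\mathcal T}\mathbb E\operatorname{dist}(X,T)^2$. Let $J$ be the index of the cell containing $X$ in a partition into at most $m$ convex cells. For any choice of $T_j\in\mathcal T$,*
$$\mathbb E\operatorname{dist}(X,T_J)^2\ \ge\ e_*-\mathbb E\big\|\mathbb E[X\mid J]\big\|^2\ \ge\ e_*-2\|\Sigma\|_{\rm op}\ln m .$$
*In particular, $E_{\rm loc}\ge dD_l-2\ln m$.*

### 3.2 Separate Training

Optimal $k$-means with $\lfloor e^{\rho d}\rfloor$ centers has cost $de^{-2\rho}+o(d)$ on $N(0,I_d)$, by Shannon's theorem [23]. A standard entropy argument then gives the baseline.

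**Proposition 1.** *Fix $l$ and $\rho>0$. Take at most $e^{\rho d}$ centers with $\mathbb E\|X-c(X)\|^2\le de^{-2\rho}+o(d)$. With these centers and cells fixed, the optimal error in each of the three classes is $dD_le^{-2\rho}+o(d)$.*

The gain is $D_l(1-e^{-2\rho})$, which is $(2+o(1))D_l\rho$ as $\rho\to0$.

### 3.3 Joint Training

The data in this subsection are $N(0,I_d)$. The constant $2$ in Theorem 1 is attained with a single shared code.

**Theorem 2.** *Fix $b$ and $l$. If $m\to\infty$ and $\ln m=o(d)$, then $E_{\rm sh}$ and $E_{\rm loc}$ both equal*
$$dD_l-(2+o(1))\ln m .$$
*So does $E_{\rm ms}$, if also $\ln m/\sqrt{d\ln d}\to\infty$. Moreover, $G_{\rm sh}$ and $G_{\rm ms}$ both equal $(2+o(1))\rho$ as $\rho\to0$.*

In this limit, joint training multiplies the value of the coarse stage by $1/D_l$. The gain cannot stay near $2\rho$ once $\rho$ is comparable to $D_l$. In fact it slows much earlier, near $\rho=l^{-1-2/b}$.

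**Theorem 3.** *There are $C,\rho_0>0$, depending only on $b$, such that for all $l\ge1$ and $0<\rho\le\rho_0$,*
$$L^{-C}\min\{\rho,\ l^{-2/b}\rho^{\alpha}\}\ \le\ G_{\rm sh}(\rho,l)\ \le\ G_{\rm ms}(\rho,l)\ \le\ C\min\{\rho,\ l^{-2/b}\rho^{\alpha}\}.$$
*Also, $E_{\rm loc}\ge dD_l\big(1-C((\ln m)/d)^\alpha\big)$ for all $K,l,m$.*

Here $l^{-2/b}$ is within constant factors of $D_l$. For large codebooks the logarithmic gap closes.

**Theorem 4.** *Fix $b$, and let $G$ be either $G_{\rm sh}$ or $G_{\rm ms}$. As $\rho\to0$, both $\liminf_{l\to\infty}G(\rho,l)/D_l$ and $\limsup_{l\to\infty}G(\rho,l)/D_l$ equal*
$$(\kappa_b+o(1))\,\frac{\rho^{b/(b+2)}}{(\ln(1/\rho))^{2/(b+2)}},\qquad \kappa_b=\alpha^{b/2-2}\,b^{\alpha}\,\Gamma(b/2)^{\alpha-1}.$$

For scalar codebooks, the fraction of the error removed is thus asymptotic to about $3.55\,\rho^{1/3}L^{-2/3}$, compared with $2\rho$ for $k$-means. Local rotations, local codebooks and scales do not change the leading term.

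The construction also applies to every normalized dataset. Let $Y$ have any distribution on the sphere of radius $\sqrt d$, and let $\mathbf U$ be an independent uniform orthogonal matrix. Then $\mathbf UY$ has the law of $\sqrt d\,X/\|X\|$. This vector has the same nearest center as $X$, because the centers have equal norms. Its mean squared distance from $X$ is at most $\mathbb E(\|X\|^2-d)^2/d=2$. So some rotated copy of our quantizer has root mean squared error on $Y$ at most $\sqrt2$ above its Gaussian value. The difference vanishes in the limit per coordinate.

### 3.4 The Assignment Rule

Define $G_{\rm free}$ like $G_{\rm sh}$, but let the encoder choose the center that minimizes the final error. The decoder is unchanged.

**Proposition 2.** *For $0<\rho\le1$, $\ \liminf_{l\to\infty}G_{\rm free}(\rho,l)/D_l\ge c\sqrt\rho$.*

For $b\ge2$, the expression in Theorem 4 is $o(\sqrt\rho)$. So the convexity assumption in the converse cannot be dropped. We make no claim that the resulting nonconvex cells are useful for pruning a search.

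## 4 Conclusions

On standard Gaussian data at small coarse rates, joint training is worth more than $k$-means by a factor that is unbounded as the codebooks grow. In the limits of Theorems 2 and 4, outlier removal accounts for the whole leading term. These results concern squared error, not recall. The construction approaches its limits only at a logarithmic rate, and we have not measured its benefit at practical index sizes. The exact gain at a fixed positive $\rho$ remains open.

## Appendix A Tools

We use the following known facts.

- **Hargé's inequality [15].** If $Z$ is Gaussian and $Y$ has a log-concave density with respect to the law of $Z$, then $\mathbb EF(Y-\mathbb EY)\le\mathbb EF(Z-\mathbb EZ)$ for every convex $F$.
- **Concentration.** If moreover $Z$ is standard, then the law of $Y$ is a 1-Lipschitz image of that of $Z$ [20]. So every 1-Lipschitz $F$ satisfies $\mathbb Ee^{\lambda(F(Y)-\mathbb EF(Y))}\le e^{\lambda^2/2}$ for real $\lambda$, and $\operatorname{Var}F(Y)\le1$.
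- **Zador's theorem and Pierce's bound [17, 18].** If $g\ge0$ and $\int(1+\|x\|^3)g<\infty$, then for a constant $z_b>0$ and all $n\ge1$,
$$\lim_{l\to\infty} l^{2/b}Q_l(g)=z_b\Big(\int g^\alpha\Big)^{1/\alpha},\qquad Q_n(g)\le Cn^{-2/b}\Big(\int g\Big)^{1/3}\Big(\int\|x\|^3g\Big)^{2/3}.$$
In particular, $cl^{-2/b}\le Q_l\le Cl^{-2/b}$ for all $l$.
- **Volume bound.** Given at most $n$ points and a set of volume $v$ in $\mathbb R^b$, at least half of the set is at distance at least $c(v/n)^{1/b}$ from all the points.

We also use $1/\alpha=1+2/b$ and
$$P(t)\sim\frac{(t^2/2)^{b/2-1}e^{-t^2/2}}{\Gamma(b/2)}\quad(t\to\infty),\qquad \int_{\|x\|>t}\gamma^\alpha=P(\sqrt\alpha\,t)\int\gamma^\alpha. \tag{1}$$

Estimates of the following kind are known [19]. We include a short proof.

**Lemma 1.** *(a) $Q_l-Q_{l+1}\le Cl^{-1-2/b}$. (b) If $1\le|S|\le l$, then adding one suitable point to $S$ lowers $\int_{\|x\|\le2}\operatorname{dist}(x,S)^2\gamma$ by at least $cl^{-1-2/b}$.*

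*Proof.* (a) We may assume that $l$ is large. Suppose an optimal codebook of size $l+1$ has $n$ points in the ball of radius 2. The volume bound on the unit ball gives $Q_{l+1}\ge c(n+1)^{-2/b}$, so $n\ge cl$. At least $n/2$ of these points have cells of mass at most $2/n$, and two of those points are within distance $Cn^{-1/b}$. Delete one and assign its cell to the other. Each codeword is the centroid of its cell, so the cost rises by at most $(2/n)Cn^{-2/b}$.

(b) By the volume bound, some $y$ in the unit ball has distance at least $s=cl^{-1/b}\le1$ from $S$. Adding $y$ lowers the squared distance by at least $s^2/2$ throughout the ball of radius $s/4$ about $y$. ∎

## Appendix B Upper Bounds on the Gain

Write $p_j=\Pr(J=j)$ and $\mu_j=\mathbb E[X\mid J=j]$, discarding null cells. The indicator of a convex cell is log-concave, so Hargé's inequality applies to the conditional law of $X$ in each cell.

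*Proof of Theorem 1.* For any nonempty $T$, the function
$$\|y\|^2-\operatorname{dist}(y,T)^2=\sup_{s\in T}\big(2\langle y,s\rangle-\|s\|^2\big) \tag{2}$$
is convex. Hargé's inequality with $T=T_j-\mu_j$ gives
$$\mathbb E\big[\|X-\mu_j\|^2-\operatorname{dist}(X,T_j)^2\mid J=j\big]\le\operatorname{tr}\Sigma-e_* .$$
Average over $j$ and use $\mathbb E\|X-\mu_J\|^2=\operatorname{tr}\Sigma-\mathbb E\|\mu_J\|^2$. This proves the first inequality.

For every vector $u$, Jensen's inequality gives $p_je^{\langle u,\mu_j\rangle}\le \mathbb Ee^{\langle u,X\rangle}\le e^{\|\Sigma\|_{\rm op}\|u\|^2/2}$. Taking $u=\mu_j/\|\Sigma\|_{\rm op}$ yields $\|\mu_j\|^2\le2\|\Sigma\|_{\rm op}\ln(1/p_j)$. Averaging proves the second inequality. ∎

From now on $\Sigma=I_d$.

### B.1 Removing the Scales

**Lemma 2.** *In any convex cell, allowing a real scale for each point lowers the optimal conditional error by at most $C\sqrt{d\ln(2dl)}$. Hence $E_{\rm ms}\ge E_{\rm loc}-C\sqrt{d\ln(2dl)}$.*

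*Proof.* Let $Y$ have the centered conditional law, so $\mathbb E\|Y\|^2\le d$ by Hargé's inequality. Let $e_Y\le d$ be its optimal error over translated product codes. Fix $a$ and $T$, and rotate coordinates so that $T=\prod_kS_k$.

For each $k$ and nonzero $s\in S_k$, the interval $\{w:\|a^{(k)}+ws\|\le d\}$ has length at most $2d/\|s\|$. If it is nonempty, mark points in it at spacing $1/(\sqrt K\|s\|)$, starting at its left endpoint. Also mark $0$. This gives marks $w_1,\dots,w_N$ with $N\le Kl(2d\sqrt K+1)+1$.

Suppose $\|a+ws\|\le d$ with $0\ne s\in T$. Replacing $w$ by the largest mark not exceeding it moves each block by at most $1/\sqrt K$, and the whole point by at most 1. If $s=0$, use the mark $0$. A point of norm greater than $d$ has distance at least $\|Y\|-(2\|Y\|-d)_+$ from $Y$. Therefore, with $F_0=\|Y\|$ and $F_i=\operatorname{dist}(Y,a+w_iT)$,
$$\operatorname{dist}(Y,a+\mathbb RT)\ge\min_{0\le i\le N}F_i-1-(2\|Y\|-d)_+ .$$

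The last term has mean at most $\mathbb E\|Y\|^2/d\le1$. Each $\mathbb EF_i^2$ is at least $e_Y$. Concentration gives $\mathbb EF_i\ge\sqrt {e_Y}-1$, and then $\mathbb E\min_iF_i\ge\sqrt {e_Y}-1-\sqrt{2\ln(N+1)}$. The mean squared distance is thus at least $e_Y-2\sqrt d\,\big(3+\sqrt{2\ln(N+1)}\big)$. ∎

Theorem 1 and Lemma 2 give all the converse statements in Theorem 2, and $G_{\rm ms}\le2\rho$. They also let us compute $G_{\rm ms}$ using $E_{\rm loc}$.

### B.2 Reduction to One Subspace

Call a probability density $f$ on $\mathbb R^b$ *admissible* if it has mean zero and $f=\gamma e^{-V}$ for a convex $V:\mathbb R^b\to\mathbb R\cup\{\infty\}$. Its *entropy deficit* is $r(f)=h(\gamma)-h(f)$, where $h$ is differential entropy.

Take a quantizer in class 2 with rotations $\mathbf R_j$. Let $f_{jk}$ be the density of block $k$ of $\mathbf R_j(X-\mu_j)$ given $J=j$. Translating a Gaussian density multiplies it by a log-affine function, and marginals of log-concave functions are log-concave by Prékopa's theorem. So $f_{jk}$ is admissible.

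Write $\operatorname{avg}$ for the average over $(j,k)$ with weights $p_j/K$. Subadditivity of entropy gives
$$\sum_jp_j\sum_kh(f_{jk})\ge h(X\mid J)=h(X)-H(J)\ge Kh(\gamma)-\ln m .$$
Consequently
$$\operatorname{avg}r(f_{jk})\le \frac{b\ln m}d,\qquad \frac{\text{error}}{dD_l}\ge\operatorname{avg}\frac{Q_l(f_{jk})}{Q_l}. \tag{3}$$

The next lemma is the main step. For $u\ge0$, put $\psi_u(x)=(\|x\|-u)_+^2$.

**Lemma 3.** *Let $f$ be admissible, $r=r(f)$, and $\nu=\gamma-e^{-2r}f$. Then $r\ge0$ and, for all $u\ge0$ and $l\ge1$,*
$$0\le\nu\le\gamma,\qquad\int\nu\le2r,\qquad\int\psi_u\nu\le2r\Big(1+\int\psi_u\gamma\Big),\qquad Q_l(f)\ge Q_l-2r .$$

*Proof.* Let $Y\sim f$ and $\delta=b-\mathbb E\|Y\|^2$. Hargé's inequality gives $\delta\ge0$. The relative entropy of $f$ with respect to $\gamma$ is
$$-\mathbb EV(Y)=r-\delta/2\ge0,$$
so $0\le\delta\le2r$.

Fix $x$ with $V(x)<\infty$, and put $Y_s=sx+(1-s)Y$ for $0<s<1$. A change of variables gives $(1-s)^b\,\mathbb E[f(Y_s)/f(Y)]\le1$. Take logarithms and apply Jensen's inequality. By convexity of $V$ and $\mathbb EY=0$,
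$$0\ge b\ln(1-s)+\tfrac12\big[(2s-s^2)(b-\delta)-s^2\|x\|^2\big]+s\big(\mathbb EV(Y)-V(x)\big).$$
Dividing by $s$ and letting $s\to0$ yields
$$-V(x)\le\delta-\mathbb EV(Y)=r+\delta/2\le2r .$$
Thus $\nu\ge0$, and $\int\nu=1-e^{-2r}\le2r$.

Both $\psi_u$ and $\|x\|^2-\psi_u$ are convex. Hargé's inequality for these two functions gives $\int\psi_uf\le\int\psi_u\gamma$ and $\int\psi_u(\gamma-f)\le\delta$. The bound on $\int\psi_u\nu$ follows by writing $\nu=(\gamma-f)+(1-e^{-2r})f$.

Finally, Hargé's inequality for (2) gives $Q_l(f)\ge Q_l-\delta$. ∎

### B.3 The Converse in Theorem 3

**Lemma 4.** *For every admissible $f$ and every $l$, $\ Q_l(f)\ge(1-Cr(f)^\alpha)Q_l$.*

*Proof.* By Lemma 3 and by enlarging $C$, we may assume that $r=r(f)$ is positive and small. Put $\theta=r^\alpha$, so that $r=\theta^{1+2/b}$. If $\theta l<1$, then $r\le\theta l^{-2/b}$ and Lemma 3 suffices.

Suppose $\theta l\ge1$, and put $\Lambda=\ln(1/r)$. The set $A=\{\nu\le\theta\gamma\}$ is a sublevel set of $V$, so it is convex. Its complement has Gaussian measure at most $2r^{1-\alpha}$. If $x\notin A$, the complement contains a half-space $\{y:\langle y,v\rangle>\|x\|\}$ with $\|v\|=1$. This forces $\|x\|^2\ge c\Lambda$.

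Let $\nu'=\nu\mathbf 1_{A^c}$. Lemma 3 with $u=0$ gives $\int\|x\|^2\nu\le Cr$. Hence
$$\int\nu'\le\frac{Cr}\Lambda,\qquad\int\|x\|^3\nu'\le Cr\sqrt\Lambda+\int_{\|x\|>2\sqrt\Lambda}\|x\|^3\gamma\le Cr\sqrt\Lambda .$$
With $n=\lceil\theta l\rceil$, Pierce's bound gives $Q_n(\nu')\le Crn^{-2/b}\le C\theta l^{-2/b}$.

Since $(1-\theta)\gamma\le f+\nu'$, taking the union of two codebooks shows that
$$(1-\theta)Q_{l+n}\le Q_l(f)+Q_n(\nu').$$
Lemma 1(a) gives $Q_{l+n}\ge Q_l-C\theta l^{-2/b}$, which completes the proof. ∎

By (3) and concavity of $r^\alpha$, we obtain $E_{\rm loc}\ge dD_l(1-C((\ln m)/d)^\alpha)$. Together with Lemma 2 and $G_{\rm ms}\le2\rho$, this proves the converse in Theorem 3.

### B.4 The Converse in Theorem 4

*Step 1: a uniform form of Zador's lower bound.* For every $\varepsilon>0$ and all sufficiently large $l$, every admissible $f$ with $r(f)\le1$ satisfies
$$\frac{Q_l(f)}{Q_l}\ge\Big(\frac{\int f^\alpha}{\int\gamma^\alpha}\Big)^{1/\alpha}-\varepsilon. \tag{4}$$
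Otherwise, take counterexamples $f_n$ with $l_n\to\infty$. By Lemma 3, $f_n\le e^2\gamma$, so a subsequence converges weakly to a density $f$. Weak convergence of log-concave densities to a density implies convergence almost everywhere [21, Proposition 2]. By domination, $\int f_n^\alpha\to\int f^\alpha$.

For $n\ge N$ we have $f_n\ge g_N:=\inf_{i\ge N}f_i$, and $g_N\uparrow f$ almost everywhere. Apply Zador's theorem to $g_N$ and let $N\to\infty$. This gives $\liminf Q_{l_n}(f_n)/Q_{l_n}\ge(\int f^\alpha/\int\gamma^\alpha)^{1/\alpha}$, a contradiction.

*Step 2: a linear bound.* We have $f^\alpha\ge(\gamma-\nu)^\alpha\ge\gamma^\alpha-\gamma^{\alpha-1}\nu$. By (4) and Bernoulli's inequality,
$$1-\frac{Q_l(f)}{Q_l}\le\frac{\int\gamma^{\alpha-1}\nu}{\alpha\int\gamma^\alpha}+r(f)+\varepsilon .$$
The added term $r(f)$ makes this true for $r(f)>1$ as well. Let $\nu_{jk}$ correspond to $f_{jk}$, and put $\bar\nu=\operatorname{avg}\nu_{jk}$. By (3), the relative gain of the quantizer is at most
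$$\frac{\int\gamma^{\alpha-1}\bar\nu}{\alpha\int\gamma^\alpha}+b\rho+\varepsilon. \tag{5}$$
The function $\bar\nu$ obeys the three bounds on $\nu$ in Lemma 3, with $b\rho$ in place of $r$.

*Step 3: the best mass to delete is the tail.* For small $\rho$, let $t$ be the large solution of
$$t^2P(t)=2b\rho. \tag{6}$$
Put $u=\sqrt t$. For large $t$, the ratio $\gamma^{\alpha-1}/\psi_u$ increases with the radius $s$ on $s\ge u+1$, since its logarithmic derivative is $(1-\alpha)s-2/(s-u)$. Let $\lambda$ be its value at radius $t$.

The function $\gamma^{\alpha-1}-\lambda\psi_u$ is at most $e^{Ct}$ up to radius $u+1$. It is nonpositive from there to radius $t$, and nonnegative beyond. Hence
$$\int\gamma^{\alpha-1}\bar\nu\le2b\rho e^{Ct}+\int_{\|x\|>t}\gamma^\alpha+\lambda\Big(\int\psi_u\bar\nu-\int_{\|x\|>t}\psi_u\gamma\Big).$$
The bracket is at most $2b\rho(1+\int\psi_u\gamma)-(t-u)^2P(t)=o(\rho)$. By (1) and (6),
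$$\lambda\rho=O(t^{b-2}e^{-\alpha t^2/2})=O(P(\sqrt\alpha\,t)),\qquad \rho e^{Ct}=o(P(\sqrt\alpha\,t)).$$
These estimates do not depend on the quantizer. Substitute them in (5), use Lemma 2, and let $\varepsilon\to0$:
$$\limsup_{l\to\infty}\frac{G_{\rm ms}(\rho,l)}{D_l}\le(1+o(1))\frac{P(\sqrt\alpha\,t)}\alpha .$$

Finally, put $y=t^2/2$. By (1) and (6), $y^{b/2}e^{-y}\sim b\rho\,\Gamma(b/2)$ and $y\sim L$. Since $(1-\alpha)b/2=\alpha$,
$$\frac{P(\sqrt\alpha\,t)}\alpha\sim\frac{(\alpha y)^{b/2-1}e^{-\alpha y}}{\alpha\,\Gamma(b/2)}\sim\kappa_b\,\rho^\alpha L^{\alpha-1}. \tag{7}$$
This proves the converse. ∎

## Appendix C Gain of the Sparse Centers

**Lemma 5.** *There are positive numbers $\rho_t\sim t^2P(t)/(2b)$ and $\varepsilon_t=o(\rho_t)$, as $t\to\infty$, with the following property. Put*
$$g_t=\gamma\mathbf 1_{\|x\|\le t}+\varepsilon_t\gamma .$$
*Fix a large $t$ and a finite codebook $S$, and let $n\to\infty$. The construction of Section 2.2 has $e^{n(b\rho_t+o(1))}$ centers. If every active subspace uses $S$, their total error is at most $n\int\operatorname{dist}(x,S)^2g_t+o(n)$.*

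*Proof.* The net satisfies $(1-\eta^2/2)\|x\|\le\chi(x)\le\|x\|$. So $\{\chi\le\tau\}$ lies in the ball of radius $t$, and $P(t)\le\pi_t\le P(\tau)$. As $t(t-\tau)\to0$, we have $\pi_t\sim P(t)$.

There are $\binom nk|\mathcal N|^k$ centers, where $k=\lfloor\pi_tn\rfloor$. With $H_2$ the binary entropy in nats, define
$$b\rho_t=H_2(\pi_t)+\pi_t\ln|\mathcal N|=\pi_t\big(t^2/2+O(\ln t)\big).$$
This gives the stated count.

Compare the nearest-center rule with the rule that selects every active block with $\chi>\tau$. Both select blocks in decreasing order of $\chi$. They therefore differ on $|\mathrm{Bin}(n,\pi_t)-k|$ blocks, so by symmetry they differ on a given block with probability $O(n^{-1/2})$. The loss in a block has bounded second moment under either rule. By Cauchy–Schwarz, the two total errors differ by $o(n)$.

Under the threshold rule, a selected block $x$ with maximizing direction $v$ has residual $z=x-\tau v$, and $\langle z,v\rangle>0$. For such $z$,
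$$\gamma(z+\tau v)=\gamma(z)e^{-\tau\langle z,v\rangle-\tau^2/2}\le e^{-\tau^2/2}\gamma(z).$$
Summing over $v$, the residual density is at most $g_t$ with $\varepsilon_t=|\mathcal N|e^{-\tau^2/2}$. Finally, $\varepsilon_t=O((t\ln t)^{b-1}e^{-t^2/2})$, whereas $\rho_t$ has order $t^be^{-t^2/2}$. ∎

Put $\Delta(t,l)=(Q_l-Q_l(g_t))/b$, and use optimal Gaussian codebooks on the inactive subspaces. Taking $n=\lfloor sK\rfloor$ and letting $s$ increase to $\min\{1,\rho/\rho_t\}$ gives
$$G_{\rm sh}(\rho,l)\ge\min\{1,\rho/\rho_t\}\,\Delta(t,l). \tag{8}$$

*Completion of Theorem 2.* Let $S$ be optimal for $\gamma$, with largest norm $B$. For $t>B$,
$$Q_l(g_t)\le(1+\varepsilon_t)Q_l-(t-B)^2P(t).$$
So $\Delta(t,l)/\rho_t\ge2-o(1)$ as $t\to\infty$, and (8) gives $\liminf_{\rho\to0}G_{\rm sh}/\rho\ge2$.

For the statement about $m$, first fix $t$. If $m\to\infty$ and $\ln m=o(d)$, we can take $n=(1-o(1))(\ln m)/(b\rho_t)\le K$ active subspaces with at most $m$ centers. The total gain is at least $(\Delta(t,l)/\rho_t-o(1))\ln m$. Now let $t\to\infty$. ∎

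*Completion of Theorem 4.* Choose $t$ by (6), so that $\rho_t\sim\rho$. By (1),
$$\frac{\int g_t^\alpha}{\int\gamma^\alpha}\le1+\varepsilon_t-(1-\varepsilon_t^\alpha)P(\sqrt\alpha\,t)=1-(1-o(1))P(\sqrt\alpha\,t).$$
Zador's theorem gives $\lim_{l\to\infty}\Delta(t,l)/D_l\ge(1-o(1))P(\sqrt\alpha\,t)/\alpha$. Apply (7) and (8). ∎

Theorem 3 needs an estimate that is uniform in $l$.

**Lemma 6.** *Put $\beta=e^{-t^2/2}$ and $\theta=\beta^\alpha$. If $t\ge t_0(b)$ and $\theta l\ge1$, then $\Delta(t,l)\ge t^{-C}\theta\,l^{-2/b}$.*

*Proof.* We use two facts: $\beta(\theta l)^{-2/b}=\theta l^{-2/b}$, and $\varepsilon_t/\theta$ tends to zero faster than any power of $1/t$.

Let $\mathcal N'$ be a $(1/t)$-net of the sphere of radius $t$, with $|\mathcal N'|\le Ct^{2b-2}$. Put $q=\lceil\theta l\rceil+|\mathcal N'|$, so that $\theta l\le q\le t^C\theta l$. Let $S$ be optimal for $\gamma$, and let $S'$ consist of its codewords of norm greater than $t+2/t$.

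*Case 1: $|S'|\le3q$.* The shell $t+3/t\le\|x\|\le t+4/t$ has volume at least $t^{-C}$, and $\gamma\ge c\beta$ on it. It is at distance at least $1/t$ from $S\setminus S'$. By the volume bound for $S'$, half of the shell is at distance at least $t^{-C}(\theta l)^{-1/b}$ from $S$. So the shell contributes at least $t^{-C}\theta l^{-2/b}$ to $Q_l$. Using $S$ for $g_t$ gives
$$Q_l(g_t)\le(1+\varepsilon_t)Q_l-t^{-C}\theta l^{-2/b}.$$

*Case 2: $|S'|>3q$.* Replace $S'$ by $\mathcal N'$, which frees at least $2q$ codewords. For $\|x\|\le t$,
$$\operatorname{dist}(x,\mathcal N')\le t-\|x\|+1/t\le\operatorname{dist}(x,S'),$$
so no error inside this ball increases.

Spend $q$ codewords by repeated use of Lemma 1(b). This lowers the Gaussian error in the ball by at least $c\theta l^{-2/b}$. Spend $q$ more on $\varepsilon_t\gamma\mathbf 1_{\|x\|>t}$. By Pierce's bound, its error is then at most $\varepsilon_tt^C\beta q^{-2/b}$. Altogether,
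$$Q_l(g_t)\le(1+\varepsilon_t)\big(Q_l-c\theta l^{-2/b}\big)+\varepsilon_tt^C\theta l^{-2/b}.$$

In both cases the terms containing $\varepsilon_t$ are negligible for large $t$, uniformly in $l$. ∎

*Completion of Theorem 3.* Choose $t$ so that $\beta=\max\{\rho,l^{-1/\alpha}\}$. Then $\theta l\ge1$ and $t\le\sqrt{2L}$. If $\rho$ is small and $l\ge l_0(b)$, then also $t\ge t_0$. Since $\rho_t\le t^C\beta$, inequality (8) and Lemma 6 give
$$G_{\rm sh}(\rho,l)\ge t^{-C}\rho\,\beta^{\alpha-1}l^{-2/b}\ge L^{-C}\min\{l^{-2/b}\rho^\alpha,\ \rho\}.$$
For the finitely many $l<l_0$, Theorem 2 gives $G_{\rm sh}\ge\rho$ once $\rho_0$ is small enough. ∎

## Appendix D Proofs of the Propositions

*Proof of Proposition 1.* Put $\sigma^2=e^{-2\rho}$. Let $\mathrm{KL}_j$ be the relative entropy of the residual law in cell $j$ with respect to $N(0,\sigma^2I_d)$. Let $W_j$ be the quadratic Wasserstein distance between these laws. Then
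$$\sum_jp_j\mathrm{KL}_j=H(J)-\rho d-\frac d2+\frac{\mathbb E\|X-c(X)\|^2}{2\sigma^2}\le o(d).$$
Talagrand's inequality $W_j^2\le2\sigma^2\mathrm{KL}_j$ [22] gives $\sum_jp_jW_j^2=o(d)$.

The root mean squared distance to any fixed set differs by at most $W_j$ between the two laws. For $N(0,\sigma^2I_d)$, the optimal error over translated product codes is $\sigma^2dD_l$. Squaring and averaging gives the lower bound $\sigma^2dD_l-o(d)$ for local codes, and Lemma 2 extends it to scales. Using the optimal Gaussian code in every cell gives the matching upper bound. ∎

*Proof of Proposition 2.* Fix $0<\zeta\le1$. Let $Z\sim N(0,I_b)$ and $U,U'\sim N(0,\zeta I_b)$ be independent. Let $S$ be an optimal $l$-point codebook for $Z-U$, and put $F=\operatorname{dist}(\cdot,S)$. Then $\mathbb EF(Z-U)^2=(1+\zeta)Q_l$. We first show that the symmetric variable
$$\xi=F(Z-U)^2-F(Z-U')^2$$
satisfies $\mathbb E|\xi|\ge cQ_l$ for $l\ge l_0(\zeta)$, with $c$ independent of $\zeta$.

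A union bound over the codewords and Markov's inequality give constants $c_1,C_1$, depending only on $b$, such that each of the events $F(Z-U)\le c_1l^{-1/b}$ and $F(Z-U)\ge C_1l^{-1/b}$ has probability at most $1/8$. So with probability at least $1/2$, the conditional median $M$ of $F(Z-U)$ given $Z$ lies between these two values. Fix such a value of $Z$.

Move each point halfway toward its nearest codeword. Off a null set, this map is injective, has Jacobian $2^{-b}$, and halves $F$. On $\{F\le M\}$ it moves points by at most $C_1l^{-1/b}$. The infimum of the $N(Z,\zeta I_b)$ density over shifts of this size converges to that density in $L^1$, uniformly in $Z$. Hence
$$\Pr(F(Z-U)\le M/2\mid Z)\ge2^{-b}\big(1/2-o(1)\big).$$
Conditionally independently, $F(Z-U')\ge M$ with probability at least $1/2$. When both events occur, $|\xi|\ge3M^2/4$. This proves the claim.

Now split the subspaces into groups of $n=\lceil(\ln2)/(b\rho)\rceil$. Give each group two candidate offsets, with independent $N(0,\zeta I_b)$ blocks. The centers are all concatenations of these offsets, so there are at most $2^{K/n}\le e^{\rho d}$ of them. The fewer than $n$ leftover subspaces do not affect the limit.

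The encoder takes the better offset in each group. With $\xi_i$ independent copies of $\xi$, the expected error of a group is
$$n(1+\zeta)Q_l-\tfrac12\mathbb E\Big|\sum_{i=1}^n\xi_i\Big| .$$
By symmetry, Khintchine's inequality and Cauchy–Schwarz,
$$\mathbb E\Big|\sum_i\xi_i\Big|\ge2^{-1/2}\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\ge\sqrt{n/2}\;\mathbb E|\xi| .$$
Some choice of offsets therefore has relative gain at least $c/\sqrt n-\zeta$. Taking $\zeta=c/(2\sqrt n)$ and using $n\le2/\rho$ completes the proof. ∎
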